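# Binary Hypothesis Testing with Byzantine Sensors and Weak Signals: Fundamental Trade-off Among Memory, Security and Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Yan and Mo studied binary hypothesis testing with $m$ sensors, $n<m/2$ of which may be Byzantine. For Gaussian and symmetric binary sensors, their detector keeps one running average per sensor. It attains both the best error exponent without attack (efficiency $mC$, where $C$ is the Chernoff information) and the best exponent under attack (security $(m-2n)C$). We determine how far this memory can be reduced for such sensors when the signal is weak, meaning that the horizon $k$ is known and $kC\to\infty$ more slowly than any power of $k$. Memory is counted in registers of $\frac12\log_2k$ bits. The attacker knows the detector, but does not see the benign measurements or the detector's random bits and memory.

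Attaining both limits for all $n$ requires $m/2$ registers, and $\lfloor m/2\rfloor+2$ suffice. With $2\le d\le m$ registers and full efficiency, the attack costs asymptotically $\max\{2n,\,mn/(n+d-1)\}$ sensors as $n/m\to0$. For fixed integers $d,n$ and $m\to\infty$, we find the exact efficiency–security region. It exhibits a trade-off if and only if $d<1+\sqrt n$.

**Index Terms.** Hypothesis testing, Byzantine attacks, Memory, Security, Efficiency, Fundamental limits

## I. Introduction

*Background and Motivations:* A fusion center that trusts its sensors needs a single running sum. The secure detector of Ren, Yan and Mo [1] keeps a separate sum for each of the $m$ sensors. For symmetric distributions, this makes security free in terms of error exponents: the maximal efficiency $mC$ and the maximal security $(m-2n)C$ are attained together. Neither exponent can be increased, but the growth from one sum to $m$ sums might be avoidable. We ask how many sums are needed, and what is lost with fewer.

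*Our Work and its Contributions:* We consider the two examples for which [1] finds no trade-off, namely Gaussian and symmetric binary sensors. The signal is weak, so the optimal error probability tends to zero as $\exp(-k^{o(1)})$. A detector with $d$ *registers* is any randomized, time-varying machine with $k^{d/2+o(1)}$ states. No linearity is assumed. As in the basic model of [1], the attacker observes only the compromised sensors. Exponents are measured in units of $C$, and $k\to\infty$ is always taken first.

In this setting, our contributions are the following.

1. We bound the efficiency and security of every detector with $d$ registers (Theorem 1). We also construct a detector that combines one weighted sum with secret audits of individual sensors (Theorem 2).
2. We show that the memory of [1] can be halved and essentially no further (Corollary 1). With $\lfloor m/2\rfloor+2$ registers, one detector attains $(m,m-2n)$ for every $n<m/2$. With fewer than $m/2$, this is impossible already for $n=1$.
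3. At full efficiency, we find the loss caused by the attack up to a factor $1+o(1)$ as $n/m\to0$, uniformly over integers $2\le d\le m$ (Corollary 2). When $n\ll d\le m/2$, each Byzantine sensor costs about $m/d$ sensors instead of two.
4. For fixed integers $d,n$ and $m\to\infty$, we obtain the exact trade-off (Theorem 3). A fraction $a\in[0,1]$ of the efficiency can be combined with a security of
$$m\left(\frac1a+\frac n{d-a}\right)^{-1}-o(m),$$
and every attainable pair is dominated by one of these. The characterization extends to an unknown number of compromised sensors (Theorem 4).

*Related Literature:* Detection with Byzantine sensors is studied in [1]–[3], with no constraint on the fusion center's memory. In Byzantine-robust learning, [4] stores a running sum for every worker, and [5] shows that a broad class of rules that ignore history must fail. These works do not determine how much history has to be kept.

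Testing with finite memory goes back to Hellman and Cover [6]; see the survey [7]. The closest adversarial result that we know is by Managoli and Prabhakaran [8]. They find the optimal error exponent in the number of states of a time-invariant machine, when an adversary chooses the law of each sample from a convex set. In our problem the compromised set is fixed over time, and the detector spends its memory on exploiting this fact.

Our converse uses the information cost that Braverman, Garg and Woodruff [9] introduced to prove logarithmic memory bounds for the coin problem. Wu, Wang and Deng [10, Lemma B.3] bound the trace of the Fisher information per sample retained by $K$ states after $\ell$ samples, with leading term $4\log K/\log\ell$. Lemma 1 is a tool of the same kind, and we include a proof because we need the constant $2$.

Our detector borrows bounded influence functions [11], their linearization about a pilot estimate [12], spot checking [13], and potential arguments from online learning [14].

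*Organization:* Section II gives the model, and Section III a supporting inequality. Section IV contains the main results. Section V treats an unknown number of compromised sensors, Section VI gives examples, and Section VII concludes. Proofs are in the appendices.

*Notations:* Logarithms are natural unless a base is shown. We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, $\mathbf 1_{\mathcal I}$ for the indicator vector of a set $\mathcal I$, and $x^+=\max\{x,0\}$.

## II. Problem Formulation

For $|x|<1$, let $P_x$ be either $\mathcal N(x,1)$ or the law on $\{-1,1\}$ with mean $x$. One of these two families is fixed throughout. Given the state $\theta\in\{0,1\}$, the measurements $y_i(t)$, for $1\le i\le m$ and $1\le t\le k$, are i.i.d. with law $P_{(2\theta-1)\delta}$. We assume $m\ge3$.

**Assumption 1 (Weak Signal).** The amplitude $\delta=\delta_k>0$ is such that $\Lambda\triangleq k\delta^2$ satisfies $\Lambda\to\infty$ and $\log\Lambda=o(\log k)$.

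For both families, $kC\sim\Lambda/2$. Assumption 1 covers, for instance, error probabilities that are polynomially small in $k$.

### A. Attack Model

**Assumption 2 (Attacker).** The attacker controls a set $\mathcal I$ of $n$ sensors, which is fixed over time and unknown to the detector. It replaces their measurements by arbitrary real numbers. It knows $\theta$, $\delta$, $k$, the detection algorithm and the measurements of the sensors in $\mathcal I$, and it may randomize. It does not observe the other measurements, or the detector's random bits and memory.

The vector received at time $t$ is denoted by $\mathbf y'(t)$.

### B. Memory Model

A detector $f$ specifies, for each horizon $k$, a machine with $K_k$ states. Its initial state $M_0$ is fixed, and
$$M_t=F_t(M_{t-1},\mathbf y'(t),\omega_t),\qquad 1\le t\le k. \tag{1}$$
The maps $F_t$ are arbitrary measurable functions, and the $\omega_t$ are fresh independent random seeds. The decision $\hat\theta$ is a function of $M_k$.

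**Definition 1.** The detector *uses $d$ registers* if $\log K_k\le(d/2+o(1))\log k$.

The unit reflects the fact that a sum of $k$ measurements fluctuates on the scale $\sqrt k$.

### C. Asymptotic Detection Performance

For an attack strategy $g$, let $\epsilon(k)$ be the largest error probability over $\theta$ and over all sets $\mathcal I$ of size $n$. Define
$$\mathcal D_n(f)\triangleq\inf_g\ \liminf_{k\to\infty}\frac{-\log\epsilon(k)}{\Lambda/2}.$$
The *efficiency* is $\mathcal E(f)\triangleq\mathcal D_0(f)$, and $\mathcal D_n(f)$ is the *security* against $n$ sensors. In these units, the limits of [1] are $m$ and $m-2n$.

## III. Preliminary: Information Retained by a Finite Memory

The next lemma says, roughly, that $d$ registers can retain at most $d$ directions of a vector sum. It is proved in Appendix A.

**Lemma 1.** Run a machine of the form (1), with $K$ states, on vectors $\mathbf y(1),\dots,\mathbf y(\ell)\in\mathbb R^m$ whose entries are i.i.d. with law $P_0$. Let $X=\ell^{-1/2}\sum_t\mathbf y(t)$ and $Z=\mathbb E[X\mid M_\ell]$. For every integer $2\le L<\ell$,
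$$\sqrt{\mathbb E|Z|^2}\le\sqrt{\frac{2\log K}{\log L}}+\sqrt{\frac{mL}{\ell}}.$$

## IV. Main Results

For $d>0$, $0\le a\le\min\{1,d\}$ and $\gamma\ge1$, define
$$h(a,\gamma)\triangleq\frac{a(d-a)}{d-a+\gamma a}.$$
This function is continuous, and it is nonincreasing in $\gamma$.

### A. Fundamental Limits

The following theorem is proved in Appendix B.

**Theorem 1.** Under Assumptions 1 and 2, let $f$ use $d>0$ registers. There is a number $a\in[0,\min\{1,d\}]$ such that the following hold for all $1\le n<m/2$:

1. $\mathcal E(f)\le am$;
2. $\mathcal D_n(f)\le m\,h(a,\gamma_n)$, where $\gamma_n\triangleq\dfrac{n(m-1)}{m-n}\ge n$;
3. $\mathcal D_n(f)\le m-2n$.

**Remark 1.** The third statement is the bound of [1], carried over to weak signals. The second uses an attack in which the compromised sensors send i.i.d. data with a suitably chosen mean. Taking $a=d=1$ shows that a fully efficient detector with one register has zero security, however it processes the data.

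### B. Achievability

Fix an integer $1\le d\le m$ and a number $a\in(0,1]$ with $a<d$. Define $p$, and choose $\beta$, so that
$$p\triangleq\frac{d-a}{m},\qquad \beta\ge\max\{1,\sqrt{2/p}-1\}. \tag{2}$$
We also set
$$R=\lceil\Lambda\rceil,\quad N=R^{10},\quad \ell=\lfloor k/N\rfloor,\quad c=\delta\sqrt\ell,\quad \eta=R^{-1/2},\quad\kappa=R^{-1/4}.$$
The detector processes $N$ blocks of length $\ell$ and ignores any remaining samples. Within a block, write $X_i=\ell^{-1/2}\sum_ty_i'(t)$. Partial sums are normalized in the same way.

**Algorithm 1: Hypothesis testing algorithm $f^*_{a,\beta}$**

Start with $G=0$, with $u_i=V_i=0$ for all $i$, and with active set $\mathcal A=\{1,\dots,m\}$. In each block, do the following.

1. Draw $\xi\sim\mathrm{Bernoulli}(a)$. Choose uniformly a set of $d-\xi$ of the $m$ sensors to audit, and let $\chi_i$ indicate that sensor $i$ is chosen. Put $w_i=1-|u_i|$.
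2. Accumulate $X_i$ for each audited sensor. If $\xi=1$, use the remaining register to accumulate $\sum_{i\in\mathcal A}w_iX_i$.
3. At the end of the block, update
$$G\leftarrow G+c\,\xi\sum_{i\in\mathcal A}w_iX_i+\frac{ac^2}{2}\sum_{i\in\mathcal A}u_i|u_i|.$$
Then, for each $i\in\mathcal A$, update
$$V_i\leftarrow V_i+(w_i^2+\kappa)\Big(\frac{\chi_iX_i^2}{p}-1\Big),\qquad u_i\leftarrow u_i+\eta\Big(\frac{c\chi_iX_i}{p}-\beta c^2u_i\Big),$$
and clip $u_i$ to $[-1,1]$.
4. Remove $i$ from $\mathcal A$ if $V_i>N/R$, or if $i$ was audited and its register exceeded $R/2$ in absolute value during the block.

After the last block, output $\hat\theta=1$ if $G\ge0$, and $\hat\theta=0$ otherwise.

*Finite precision.* After each sample, a register is rounded randomly and without bias to a neighboring multiple of $R^{-11}/\sqrt\ell$. It saturates at the extreme grid points of $[-2mR,2mR]$. Steps 3 and 4 use these rounded readings. After each block, $G$, $u_i$ and $V_i$ are rounded to the nearest multiple of $R^{-20}$.

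Each register therefore takes $O(R^{12}\sqrt\ell)=k^{1/2+o(1)}$ values. All other stored quantities together take $R^{O(1)}=k^{o(1)}$ values, because $m$ is fixed as $k\to\infty$. Thus $f^*_{a,\beta}$ uses $d$ registers.

**Remark 2.** Let $\varphi(u)=u-u|u|/2$. For $a=1$, sensor $i$ contributes $c^2[\varphi(u_i)+\varphi'(u_i)(X_i/c-u_i)]$ to $G$. This is a bounded influence function, linearized at a pilot value $u_i$ that is learned from the audits. The linearization allows all sensors to share one register. The variable $V_i$ prevents the attacker from flooding that register with noise.

The performance of the detector, established in Appendix C, is expressed through
$$v_n\triangleq\frac{a^2(1-p)m}{p(m-1)}+\frac{na(1-a)d^2}{(d-a)^2},\qquad e_\beta\triangleq\frac{(3/2+p\beta)^2}{p\beta^2}.$$

**Theorem 2.** Under Assumptions 1 and 2, for every $0\le n<m/2$,
$$\mathcal D_n(f^*_{a,\beta})\ge a(m-n)-n\max\{a\beta,v_n\}. \tag{3}$$
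In particular, $\mathcal E(f^*_{a,\beta})\ge am$. Moreover, for every $\tau\in(0,1]$,
$$\mathcal D_n(f^*_{a,\beta})\ge(m-n)\big[a(2\tau-\tau^2)-e_\beta\big]-n\max\{\tau a\beta,\tau^2v_n\}. \tag{4}$$

The detector does not depend on $n$ or $\tau$. Combining Theorems 1 and 2 gives two corollaries under the same assumptions; see Appendix D.

**Corollary 1.** Some detector with $\lfloor m/2\rfloor+2$ registers has $\mathcal D_n=m-2n$ for all $0\le n<m/2$. Conversely, suppose that a detector with $d$ registers has $\mathcal E=m$ and $\mathcal D_n=m-2n$ for some $1\le n<m/2$. Then
$$d\ge1+\frac{(m-1)(m-2n)}{2(m-n)}.$$
For $n=1$, this reads $d\ge m/2$.

**Corollary 2.** Let $\mathcal S^*(m,n,d)$ be the supremum of $\mathcal D_n(f)$ over detectors with $d$ registers and $\mathcal E(f)=m$. As $n/m\to0$ with $n\ge1$, uniformly over integers $2\le d\le m$,
$$m-\mathcal S^*(m,n,d)=(1+o(1))\max\Big\{2n,\ \frac{mn}{n+d-1}\Big\}.$$

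### C. Special Case: Large Networks

Fix integers $d,n\ge1$. Call a nonnegative pair $(z_e,z_s)$ *attainable* if there are detectors $f_m$, for $m$ sensors and with $d$ registers, such that
$$\liminf_{m\to\infty}\frac{\mathcal E(f_m)}m\ge z_e,\qquad\liminf_{m\to\infty}\frac{\mathcal D_n(f_m)}m\ge z_s.$$
In this limit the bounds match along the whole boundary. The proof is in Appendix E.

**Theorem 3.** Under Assumptions 1 and 2, let $a^*=\min\{1,d/(1+\sqrt n)\}$. The pair $(z_e,z_s)$ is attainable if and only if
$$z_e\le1\quad\text{and}\quad z_s\le h(\max\{z_e,a^*\},n).$$
In particular, the largest attainable efficiency and the largest attainable security can be combined if and only if $d\ge1+\sqrt n$.

When $d<1+\sqrt n$, the most secure detector leaves out the network-wide sum in some blocks, which frees a register for audits.

## V. Extension: Unknown Number of Compromised Sensors

Following [1], one may ask for a separate guarantee for each number of compromised sensors. Call a nonnegative vector $(z_0,\dots,z_n)$ attainable if some detectors $f_m$ with $d$ registers satisfy $\liminf_m\mathcal D_j(f_m)/m\ge z_j$ for all $0\le j\le n$.

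**Theorem 4.** Under Assumptions 1 and 2, fix integers $d,n\ge1$. The vector $(z_0,\dots,z_n)$ is attainable if and only if there is $a\in[0,1]$ with
$$z_0\le a\quad\text{and}\quad z_j\le h(a,j)\quad\text{for }1\le j\le n.$$

The proof is in Appendix E. A single parameter thus governs all the guarantees: the fraction of blocks in which the whole network is summed.

## VI. Numerical Examples

Table I evaluates Theorem 1 and (3) for a fully efficient detector with $m=100$ and $n=1$, using the smallest $\beta$ allowed by (2). The entries are computed from the formulas and rounded outward.

*Table I. Bounds on the best security at full efficiency.*

| Registers $d$ | 6 | 11 | 26 | 41 | 52 |
|---|---|---|---|---|---|
| Upper bound | 83.4 | 91.0 | 96.2 | 97.6 | 98 |
| Guaranteed by Algorithm 1 | 79.8 | 89.9 | 95.9 | 97.4 | 98 |

For a large network with $d=2$ and $n=9$, Theorem 3 gives a trade-off curve from $(z_e,z_s)=(1,1/10)$ to $(1/2,1/8)$. For $d=n=1$, the curve is $z_s=z_e(1-z_e)$ with $1/2\le z_e\le1$.

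## VII. Conclusion and Future Work

For weak Gaussian and symmetric binary signals, attaining the limits of [1] for all $n$ takes $m/2+O(1)$ registers. With fewer registers the attack becomes more costly, and with very few, security and efficiency conflict even for these symmetric distributions.

Our results do not cover a fixed signal amplitude or asymmetric distributions, and the exact region for finite $m$ remains open. Theorem 1 also holds for attackers who see the benign measurements or the detector's memory. Our proof of Theorem 2 does not extend to such attackers.

## Appendix A: The Proof of Lemma 1

Let $Z_t=\mathbb E[Z\mid M_t]$. By (1), $Z_t$ is also the conditional expectation of $Z$ given all inputs and seeds up to time $t$. Hence it is a martingale, with $Z_0=0$ and $Z_\ell=Z$. Put
$$\Gamma=\sum_{t=1}^{\ell-L}\mathbb E\langle Z,\mathbf y(t)\rangle,\qquad Y_{t,r}=\mathbb E[\mathbf y(t)\mid M_{t-1},M_{t+r-1}],$$
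where $t\le\ell-L$ and $1\le r\le L$.

Since $\mathbf y(t)$ is centered and independent of $M_{t-1}$,
$$\mathbb E\langle Z,\mathbf y(t)\rangle=\mathbb E\langle Z_{t+r-1}-Z_{t-1},\mathbf y(t)\rangle=\mathbb E\langle Z_{t+r-1}-Z_{t-1},Y_{t,r}\rangle.$$
Orthogonality of martingale increments gives $\sum_t\mathbb E|Z_{t+r-1}-Z_{t-1}|^2\le r\,\mathbb E|Z|^2$.

For both families, $\mathbb E e^{\langle v,\mathbf y(t)\rangle}\le e^{|v|^2/2}$. By the variational formula for relative entropy, any law with mean $v$ has divergence at least $|v|^2/2$ from the law of $\mathbf y(t)$. Therefore
$$\mathbb E|Y_{t,r}|^2\le2I(\mathbf y(t);M_{t+r-1}\mid M_{t-1}).$$
The Cauchy–Schwarz inequality now yields
$$\frac{\Gamma^2}{r}\le2\,\mathbb E|Z|^2\sum_{t=1}^{\ell-L}I(\mathbf y(t);M_{t+r-1}\mid M_{t-1}). \tag{5}$$

For $t\le s$, data processing and the Markov property give
$$I(\mathbf y(t);M_s\mid M_{t-1})\le I(M_t;M_s\mid M_{t-1})=I(M_t;M_s)-I(M_{t-1};M_s).$$
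For fixed $s$, these terms sum to at most $\log K$. Summing (5) over $r$ thus gives
$$\Gamma^2\log L\le2\,\mathbb E|Z|^2\,\ell\log K.$$
Finally, separating the last $L$ samples,
$$\mathbb E|Z|^2=\mathbb E\langle Z,X\rangle\le\frac{\Gamma}{\sqrt\ell}+\sqrt{\mathbb E|Z|^2}\sqrt{\frac{mL}\ell}.$$
The last two inequalities prove the lemma. ∎

## Appendix B: The Proof of Theorem 1

We associate one matrix with the detector, use it to bound the error under i.i.d. attacks, and then optimize the attack.

**Part I (Blocks).** Keep $N=\lceil\Lambda\rceil^{10}$, but in this appendix let $\ell=\lceil k/N\rceil$ and $c=\delta\sqrt\ell$. Freeze the state after time $k$. Then $Nc^2\sim\Lambda$, $Nc^4\to0$ and $\log\ell\sim\log k$.

For $\mu\in\mathbb R^m$, let $\mathbb P_\mu$ be the law under which the sensors report independently, with sensor $i$ sending i.i.d. samples from $P_{\delta\mu_i}$. This is well defined for large $k$. Write $\mathbb Q$ for the case $\mu=0$. Expectations and stochastic orders in Parts I–III refer to $\mathbb Q$.

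Let $X_b\in\mathbb R^m$ be the normalized sum over block $b$, and let $T_b=M_{b\ell}$. Define
$$Z_b=\mathbb E[X_b\mid T_{b-1},T_b],\qquad J_b=\mathbb E[Z_bZ_b^\top\mid T_{b-1}],\qquad\bar J=\frac1N\sum_{b=1}^NJ_b.$$
Jensen's inequality gives $0\preceq J_b\preceq I_m$. Apply Lemma 1 to each block and each starting state, with $L=\lfloor\ell/\log\ell\rfloor$. It follows that $\operatorname{tr}J_b\le d+o(1)$ uniformly, and the same bound holds for $\bar J$.

**Part II (Likelihood ratio).** Fix $\mu$. The likelihood ratio of the data in block $b$ has the form
$$W_b=\exp\big(c\,\tilde\mu^\top X_b+O(c^2)\big),$$
where the $O(c^2)$ term is deterministic. Here $\tilde\mu=\mu$ in the Gaussian case, and $\tilde\mu_i=\operatorname{artanh}(\delta\mu_i)/\delta=\mu_i+O(c^2)$ in the binary case. Since $X_b$ is sub-Gaussian, $W_b-1-c\mu^\top X_b$ has $L^4$ norm $O(c^2)$.

The likelihood ratio of the Markov chain $(T_1,\dots,T_N)$ is $\prod_b(1+\zeta_b)$, where $1+\zeta_b=\mathbb E[W_b\mid T_{b-1},T_b]$. The $\zeta_b$ are martingale differences, and
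$$\|\zeta_b-c\mu^\top Z_b\|_4=O(c^2),\qquad\|\mu^\top Z_b\|_4=O(1).$$
These facts imply:

- $\mathbb Q(\max_b|\zeta_b|>1/2)=O(Nc^4)=o(1)$;
- $\sum_b\zeta_b=O_P(\sqrt\Lambda)$ and $\sum_b|\zeta_b|^3=O_P(\Lambda c)$;
- $\sum_b\zeta_b^2=c^2\sum_b(\mu^\top Z_b)^2+O_P(\Lambda c)$;
- $\sum_b(\mu^\top Z_b)^2=N\mu^\top\bar J\mu+O_P(\sqrt N)$, because $(\mu^\top Z_b)^2-\mu^\top J_b\mu$ are martingale differences of bounded variance.

Using $\log(1+\zeta)\ge\zeta-\zeta^2/2-|\zeta|^3$ for $|\zeta|\le1/2$, we obtain
$$\sum_b\log(1+\zeta_b)\ge-\frac\Lambda2\big(\mu^\top\bar J\mu+o_P(1)\big). \tag{6}$$

**Part III (A single matrix).** The pair $(\bar J,\hat\theta)$ takes values in a fixed compact set. Pass to a subsequence of horizons along which its law converges weakly, and choose a point $(J,\theta^*)$ in the support of the limit. Then $0\preceq J\preceq I_m$ and $\operatorname{tr}J\le d$.

For each $\varepsilon>0$, the event $\{\|\bar J-J\|<\varepsilon,\ \hat\theta=\theta^*\}$ eventually has $\mathbb Q$-probability bounded away from zero. Change measure on this event using (6), and then let $\varepsilon\to0$. Along the subsequence, for every fixed $\mu$,
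$$\mathbb P_\mu(\hat\theta=\theta^*)\ge\exp\Big(-\frac\Lambda2\big(\mu^\top J\mu+o(1)\big)\Big). \tag{7}$$
The decision $\theta^*$ is wrong when the true state is $1-\theta^*$. The exponent in (7) is the same for $\mu$ and $-\mu$.

Put $a=\mathbf 1^\top J\mathbf 1/m$, so that $0\le a\le\min\{1,d\}$. Taking $\mu=\pm\mathbf 1$ proves the first statement.

**Part IV (The attack).** Fix $s\in[0,1]$. Let each compromised sensor send independent samples from the same family, with mean $(2\theta-1)(1-sm/n)\delta$. By (7), for every $\mathcal I$ of size $n$,
$$\mathcal D_n(f)\le\mu_{\mathcal I}^\top J\mu_{\mathcal I},\qquad\mu_{\mathcal I}\triangleq\mathbf 1-\frac{sm}n\mathbf 1_{\mathcal I}.$$
Let $\Pi=\mathbf 1\mathbf 1^\top/m$. We have $\Pi\mu_{\mathcal I}=(1-s)\mathbf 1$ and $|(I_m-\Pi)\mu_{\mathcal I}|^2=s^2m(m-n)/n$. By permutation symmetry, the average of $\mu_{\mathcal I}\mu_{\mathcal I}^\top$ over $\mathcal I$ is
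$$m(1-s)^2\,\Pi+\frac{ms^2}{\gamma_n}(I_m-\Pi).$$
Consequently,
$$\mathcal D_n(f)\le m\Big[a(1-s)^2+\frac{(d-a)s^2}{\gamma_n}\Big].$$
The choice $s=\gamma_na/(d-a+\gamma_na)$ proves the second statement.

**Part V (Flipping).** We use the attack of [1], in which the compromised sensors imitate the opposite state. Take disjoint sets $\mathcal I_0,\mathcal I_1$ of size $n$. The scenarios $(\theta=0,\mathcal I_0)$ and $(\theta=1,\mathcal I_1)$ induce the same law on these $2n$ sensors.

Consider the reference law that agrees with both scenarios on these sensors and gives the other sensors mean zero. Under it, both log-likelihood ratios equal $-(m-2n+o_P(1))\Lambda/2$, by Chebyshev's inequality. One of the two decisions has reference probability at least $1/2$. Hence $\epsilon(k)\ge\exp(-(m-2n+o(1))\Lambda/2)$, which proves the third statement. ∎

## Appendix C: The Proof of Theorem 2

We compare $G$ with a sum of bounded increments and then bound the exponential moments of those increments.

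Take $\theta=0$; the other case follows by changing signs. By Assumption 2, we may condition on the attacker's reports and treat them as deterministic. All estimates below are uniform in those reports, and implied constants depend only on $m,d,a,\beta$. Note that $Nc^2\sim\Lambda\sim R$ and $c\sim R^{-9/2}$.

Call block $b$ *wild* for sensor $i$ if one of that sensor's normalized partial sums in the block exceeds $R$ in absolute value. Let $x_{bi}=0$ in a wild block, and otherwise let $x_{bi}$ be the exact normalized block sum. Put $\sigma_{bi}^2=\mathbb Ex_{bi}^2$. For a compromised sensor, $\sigma_{bi}^2=x_{bi}^2$. For a benign sensor, the sub-Gaussian maximal inequality gives
$$\mathbb Ex_{bi}=-c+O(c^2),\qquad\sigma_{bi}^2\le1+c^2. \tag{8}$$

We often omit the index $b$. The quantities $u_i,w_i,\mathcal A$ refer to the start of the block. The symbol $\sum_b'$ denotes a sum over the blocks in which sensor $i$ is active.

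**Lemma 2.** For large $k$, there is an event $\mathcal H$ of probability at least $1-\exp(-R^{3/2})$ on which:

1. no benign sensor is removed;
2. at most $mR^2$ blocks are wild for some active sensor, and in all other blocks the readings used in Step 3 have error at most $R^{-10}$;
3. $\sum_b'\chi_ix_i^2=O(N/\kappa)$ for every sensor;
4. $\sum_b'w_i^2(x_i^2-1)\le\kappa N+2N/R$ for every compromised sensor.

*Proof.* Let $\mathcal H$ be the intersection of the following events.

- (a) In each block, the accumulated rounding error of each register, excluding saturation, stays within $R^{-10}$.
- (b) All normalized partial sums of benign sensors stay within $R/4$.
- (c) Every compromised sensor with at least $R^2$ wild blocks is audited in one of the first $R^2$ of them.
- (d) For every $i$, all partial sums of $\sum_b'(w_i^2+\kappa)(\chi_ix_i^2/p-\sigma_i^2)$ stay within $N/(2R)$.

By the maximal Azuma–Hoeffding inequality and its sub-Gaussian version, (a) and (b) fail with probability $O(Ne^{-R^2/50})$. Event (c) fails with probability at most $m(1-p)^{R^2}$. The sums in (d) are martingales with increments $O(R^2)$, so (d) fails with probability exponentially small in $N/R^6=R^4$. This proves the probability bound.

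On (a), a sensor audited in a wild block is removed. A register does not saturate if the block is wild for none of the sensors feeding it. Together with (c), this proves statement 2.

Let $\hat V_i=\sum_b'(w_i^2+\kappa)(\chi_ix_i^2/p-1)$. Until sensor $i$ is audited in a wild block, the partial sums of $\hat V_i$ differ from the stored $V_i$ by $O(NR^{-9})=O(R)$. For a benign sensor, (8) and (d) bound these partial sums above by $N/(2R)+2Nc^2$. With (a) and (b), this proves statement 1.

For any sensor, the stored $V_i$ is at most $N/R$ before its last active block, and that block adds $O(R^2)$ to $\hat V_i$. Hence $\hat V_i\le N/R+O(R^2)$, which gives statement 3. By (d), it also gives
$$\sum\nolimits_b'(w_i^2+\kappa)(\sigma_i^2-1)\le2N/R,$$
and statement 4 follows. ∎

Fix $\tau\in(0,1]$, taking $\tau=1$ for the proof of (3). Give sensor $i$ the potential $\Phi_i(u)=\int_0^u\pi_i$, where
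$$\pi_i(u)=\begin{cases}-\tau a(1-|u|)^+&\text{if $i$ is compromised},\\ \sqrt{2p}\,u^+&\text{if $i$ is benign, for (3)},\\ p\beta u&\text{if $i$ is benign, for (4)}.\end{cases}$$
Each $\pi_i$ is Lipschitz, and clipping $u$ to $[-1,1]$ never increases $\Phi_i$. Writing $\pi_i$ for $\pi_i(u_i)$, define
$$\alpha_i=\tau\xi w_i+\frac{\pi_i\chi_i}p,\qquad\Delta_b=\sum_{i\in\mathcal A}\Big[c\,\alpha_ix_i+c^2\Big(\frac{\tau a}2u_i|u_i|-\beta u_i\pi_i\Big)\Big].$$
We always have $|\Delta_b|=O(cR)$.

**Lemma 3.** On $\mathcal H$, the final value of $G$ satisfies $\tau G\le\sum_b\Delta_b+o(\Lambda)$.

*Proof.* Consider $\Psi=\tau G+\eta^{-1}\sum_i\Phi_i(u_i)$, which starts at zero. Suppose that block $b$ is wild for no active sensor. By Taylor's inequality, the increase of $\Psi$ in this block is at most
$$\Delta_b+O\Big(\eta c^2\sum_{i\in\mathcal A}\chi_ix_i^2+\eta c^4+cR^{-10}+R^{-20}/\eta\Big).$$
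By Lemma 2, the error terms sum to $O(\Lambda\eta/\kappa)+o(1)=o(\Lambda)$.

In each remaining block, both $\Delta_b$ and the change in $\Psi$ are $O(cR)$, because the registers are bounded. These blocks contribute $O(cR^3)=o(1)$ in total. Finally, $|\Psi-\tau G|=O(1/\eta)=o(\Lambda)$. ∎

Let $\mathbb E_b$ denote expectation given everything before block $b$. Let $z$ be the right-hand side of (3) or (4), whichever is being proved.

**Lemma 4.** On $\mathcal H$, we have $\sum_b\log\mathbb E_be^{\Delta_b}\le-(z-o(1))\Lambda/2$.

*Proof.* Since $|\Delta_b|=O(cR)=o(1)$,
$$\log\mathbb E_be^{\Delta_b}\le\mathbb E_b\Delta_b+\tfrac12\mathbb E_b\Delta_b^2+O(c^3R^3). \tag{9}$$
The benign $x_i$ are independent of one another, of $(\xi,\chi)$ and of the past. By (8), the cross terms in $\mathbb E_b\Delta_b^2$ that involve a benign sensor contribute $O(c^3R)$. So do the terms that involve the $c^2$ part of $\Delta_b$.

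For a benign sensor, put $a'=\mathbb E[\xi\chi_i]/p=a(d-1)/(d-a)\in[0,1]$. Then
$$\mathbb E_b\alpha_i=\tau aw_i+\pi_i,\qquad\mathbb E_b\alpha_i^2=\tau^2aw_i^2+2\tau a'w_i\pi_i+\pi_i^2/p.$$

For a compromised sensor, $\alpha_i=\tau w_i(\xi-a\chi_i/p)$ has mean zero. Let $q_i=w_ix_i$ for the active compromised sensors and $q_i=0$ for all others. Given $\xi$, the sum $\sum_iq_i(\xi-a\chi_i/p)$ has mean
$$\frac{d(\xi-a)}{d-a}\sum_iq_i.$$
By the variance formula for sampling without replacement, its conditional variance is at most
$$\frac{a^2}{p^2}\cdot\frac{(d-\xi)(m-d+\xi)}{m(m-1)}\,|q|^2.$$
We have $(\sum_iq_i)^2\le n|q|^2$, and concavity gives $\mathbb E[(d-\xi)(m-d+\xi)]\le m^2p(1-p)$. The second moment of the sum is therefore at most $v_n|q|^2$.

Substituting in (9),
$$\log\mathbb E_be^{\Delta_b}\le c^2\sum_{i\in\mathcal A\setminus\mathcal I}\psi_{\rm ben}(u_i)+c^2\sum_{i\in\mathcal A\cap\mathcal I}\Big[\psi_{\rm att}(u_i)+\frac{\tau^2v_n}2w_i^2(x_i^2-1)\Big]+O(c^3R^3). \tag{10}$$
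Here, with $w=1-|u|$ and with $\pi=\pi(u)$ the benign choice,
$$\psi_{\rm att}(u)=\tau a\Big(\frac{u|u|}2+\beta uw\Big)+\frac{\tau^2v_nw^2}2,$$
$$\psi_{\rm ben}(u)=\tau a\Big(\frac{u|u|}2-w\Big)+\frac{\tau^2aw^2}2-\pi(1-\tau a'w+\beta u)+\frac{\pi^2}{2p}.$$

Since $\beta\ge1$ and $u^2+2|u|w+w^2=1$,
$$2\psi_{\rm att}(u)\le\max\{\tau a\beta,\tau^2v_n\}.$$

For the benign term, put $\Theta(u)=\psi_{\rm ben}(u)+a(\tau-\tau^2/2)$. Then
$$\Theta(u)=\tau a\Big(|u|+\frac{u|u|}2\Big)-\tau^2a\Big(|u|-\frac{u^2}2\Big)-\pi(1-\tau a'w+\beta u)+\frac{\pi^2}{2p}.$$

For (3), we have $\tau=1$ and $\pi=\sqrt{2p}\,u^+$. If $u\le0$, then $\Theta(u)=0$. If $u>0$, then $1-a'w\ge u$, and (2) gives
$$\Theta(u)\le u^2\big[a-\sqrt{2p}(1+\beta)+1\big]\le0.$$

For (4), we have $\pi=p\beta u$. Since $0\le1-\tau a'w\le1$,
$$\Theta(u)\le\Big(\frac32+p\beta\Big)|u|-\frac{p\beta^2u^2}2\le\frac{e_\beta}2.$$

Now sum (10) over $b$. On $\mathcal H$, all $m-n$ benign sensors remain active. By statement 4 of Lemma 2, the terms containing $x_i^2-1$ contribute at most $o(\Lambda)$. The remainders contribute $O(\Lambda cR^3)=o(\Lambda)$. ∎

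*Proof of Theorem 2.* The product $\prod_b\big(e^{\Delta_b}/\mathbb E_be^{\Delta_b}\big)$ has mean one. By Lemmas 3 and 4, it is at least $\exp((z-o(1))\Lambda/2)$ on $\mathcal H\cap\{G\ge0\}$. Markov's inequality and Lemma 2 give
$$\mathbb P(G\ge0)\le\exp\big(-(z-o(1))\Lambda/2\big)+\exp(-R^{3/2}).$$
The second term does not affect the exponent, because $R\sim\Lambda\to\infty$. ∎

## Appendix D: The Proofs of Corollaries 1 and 2

Take $a=1$, $2\le d\le m$ and $\beta=\max\{1,\sqrt{2/p}-1\}$. Then $p=(d-1)/m$ and
$$v_n=\frac{m(m-d+1)}{(m-1)(d-1)}.$$
If $p\le1/2$, then $\sqrt{2/p}-1\le1/p-1\le v_n$. Otherwise $\beta=1$. Thus (3) gives full efficiency and
$$\mathcal D_n\ge m-n\max\{2,1+v_n\},\qquad\text{where}\quad1+v_n\le\frac{m^2}{(m-1)(d-1)}. \tag{11}$$

*Proof of Corollary 1.* For $d=\lfloor m/2\rfloor+2\le m$, we have $d-1\ge(m+1)/2$, so $v_n<1$. The first claim follows from (11) and Theorem 1.

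For the converse, $\mathcal E=m$ forces $a=1$ in Theorem 1. Then $m(d-1)/(d-1+\gamma_n)\ge m-2n$, which rearranges to the stated bound. ∎

*Proof of Corollary 2.* Theorem 1, with $a=1$ and $\gamma_n\ge n$, gives
$$m-\mathcal S^*\ge\max\{2n,\ mn/(n+d-1)\}.$$
For the reverse bound, consider any sequence of parameters with $n/m\to0$. By passing to subsequences, we may assume that $(d-1)/n$ either tends to infinity or is bounded. In the first case, (11) suffices.

In the second case $p\to0$. Choose $\beta=p^{-2/3}$, which eventually satisfies (2) and gives $e_\beta=O(p^{1/3})$. Put $\tau=(d-1)/(n+d-1)$, so that $n\tau=(1-\tau)pm$. Then
$$n\tau\beta\le mp^{1/3},\qquad n\tau^2v_n\le\frac{m^2}{m-1}\tau(1-\tau).$$
By (4), $\mathcal D_n\ge m\tau-o(m)$. Since $1-\tau$ is bounded away from zero, the loss is at most $(1+o(1))m(1-\tau)=(1+o(1))\,mn/(n+d-1)$. ∎

## Appendix E: The Proofs of Theorems 3 and 4

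*Proof of Theorem 4.* Given detectors $f_m$, let $a_m$ be the numbers supplied by Theorem 1. Pass to a subsequence with $a_m\to a$. Since $\gamma_j\ge j$ and $h$ is continuous, we obtain $z_0\le a$ and $z_j\le h(a,j)$.

Conversely, let $0<a\le1$ with $a<d$. For large $m$, use $f^*_{a,\beta}$ with $\beta=p^{-2/3}$. Its efficiency is at least $am$. As $m\to\infty$,
$$e_\beta\to0,\qquad\beta/m\to0,\qquad v_j/m\to a^2/(d-a).$$
Hence (4) gives, for every $\tau\in(0,1]$,
$$\liminf_{m\to\infty}\frac{\mathcal D_j}m\ge a(2\tau-\tau^2)-\frac{j\tau^2a^2}{d-a}.$$
At $\tau=(d-a)/(d-a+ja)$, the right-hand side equals $h(a,j)$. The same detector serves for all $j$.

The case $a=0$ is trivial. The case $a=d=1$ follows by letting the parameter $a$ increase to one sufficiently slowly with $m$. ∎

*Proof of Theorem 3.* Apply Theorem 4 with $z_0=z_e$, $z_n=z_s$ and the other coordinates zero. The pair is attainable exactly when $z_e\le1$ and $z_s\le\max_{a\in[z_e,1]}h(a,n)$.

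On $(0,d)$, the function $1/h(a,n)=1/a+n/(d-a)$ is strictly convex, with its minimum at $d/(1+\sqrt n)$. The maximum above is therefore attained at $\max\{z_e,a^*\}$. Finally, $a=1$ maximizes $h(\cdot,n)$ on $[0,1]$ if and only if $d\ge1+\sqrt n$. ∎
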